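# Sensing-Aware Classification in Irregular Noise: The Training Size Needed for an Arbitrary Sensing Vector

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A scalar object is observed through an unknown sensing vector of fixed norm in $p$-dimensional noise, and its class must be learned from $n$ training samples. In Gaussian noise, no rule beats guessing when $n=o(p)$ unless the sensing vector is restricted. We ask whether this is caused by the dimension or by the noise. For i.i.d. noise of finite variance, we prove that the impossibility holds exactly when the Fisher information is finite. We then find the exact order of the training size for noise with a singularity of order $\alpha$ and a support edge of order $\beta$, with $\beta=2$ if there is no edge. It is $p^\gamma$, where $\gamma=(\alpha+\beta-2)_+/(2-\alpha+\beta)$. Above this size, a rule that knows nothing about the sensing vector does as well as projection onto the true one. Below it, every rule can be reduced to guessing. A jump in the noise density gives $p^{1/3}$. For uniform or exponential noise the training size does not depend on $p$ at all.

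***Index Terms*—** Classification, high-dimensional data, non-regular noise, Fisher information, minimax analysis

## 1. INTRODUCTION

Decisions about an object are often made from many noisy sensors whose gains are unknown. Orten, Ishwar, Karl, Saligrama and Pien [1] modeled this by $\mathbf Y=\mathbf hX+\mathbf Z$, with $\|\mathbf h\|$ fixed as the dimension $p$ grows. They showed that projection onto a known $\mathbf h$ is asymptotically optimal, whereas projection onto its sample-mean estimate fails when the training size $n$ is much smaller than $p$. Their remedy assumes that the entries of $\mathbf h$ decay, in a known order [1] or an unknown one [2]. Rohban et al. [3] proved that without such structure every rule fails when $n=o(p)$. They noted that their argument might not extend beyond Gaussian noise.

Sensor noise is often not Gaussian. Quantization errors are uniform, delays are one-sided, and mixtures of noise sources have jumps. We ask how many training samples can replace knowledge of $\mathbf h$ in such noise. Our setting has the following elements:

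- The sensing model and fixed signal-to-noise ratio of [1]
- No decay, ordering or sparsity of $\mathbf h$
- Unknown object parameters
- Independent noise entries with a general law

The answer is of order $p$ if and only if the noise has finite Fisher information. For densities with power singularities it is a smaller power of $p$, which we determine with no logarithmic gap. That power can be zero.

The closest non-Gaussian results are those of Ingster, Pouet and Tsybakov [4], who treat sparse shifts and obtain the Gaussian classification boundary under regularity of finite Fisher information type. For spiked matrices in regular noise, entrywise transformations improve detection thresholds by a constant factor [5, 6]. We borrow that idea, and here it changes the exponent. Fisher information plays a similar deciding role in Shepp's theorem on a *known* $\ell_2$ shift [7]. We also use the description of non-regular location families by Hellinger distance [8], smoothing of the noise at a chosen scale [9], and Lepski's bandwidth selection [10].

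Section 2 defines the problem. Section 3 analyzes three scenarios with different kinds of noise. Section 4 evaluates the results for common noise laws, and Section 5 concludes.

## 2. PROBLEM DEFINITION

There are two equally likely classes. Under class $i\in\{0,1\}$,

$$\mathbf Y_i=\mathbf hX_i+\mathbf Z_i\in\mathbb R^p,\qquad \|\mathbf h\|=1,\qquad X_i\sim\mathcal N(m_i,\sigma_x^2),$$

where $\sigma_x>0$ and $d:=m_1-m_0>0$. The noise entries are i.i.d., independent of the object, with distribution function $F$ and finite variance. We have $n$ training samples from each class. The reading of sensor $k$ in sample $j$ of class $i$ is $Y_{ijk}$. The test sample is $\mathbf Y$ and its object is $X$. We fix $F,m_0,m_1,\sigma_x$ and let $p,n\to\infty$.

Let $P_M^\delta(\mathbf h)$ be the misclassification probability of a rule $\delta$, averaged over the training data. Let $P_{\rm proj}(\mathbf h)$ be the least error of a threshold test on $\mathbf h^T\mathbf Y$. This is the known-$\mathbf h$ benchmark of [1], and in Gaussian noise it is the Bayes risk. No rule has error below $P_{\rm obj}:=Q(d/2\sigma_x)$, the Bayes risk when $X$ itself is observed. Here $Q$ is the standard normal tail.

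A rule **succeeds** if
$$\limsup\ \sup_{\|\mathbf h\|=1}\big[P_M^\delta(\mathbf h)-P_{\rm proj}(\mathbf h)\big]\le0 .$$
**Learning fails** if $\inf_\delta\sup_{\|\mathbf h\|=1}P_M^\delta(\mathbf h)\to1/2$, even for rules that know everything except $\mathbf h$. The successful rules below may use $F$, but never $\mathbf h,m_0,m_1$ or $\sigma_x$.

For densities $a,b$, put $H^2(a,b)=\int(\sqrt a-\sqrt b)^2$ and $\Delta(a,b)=\int(a-b)^2/(a+b)$. Recall that $H^2\le\Delta\le2H^2$, that $H^2$ is subadditive over products, and that $H$ bounds total variation. If $F$ has density $f$, write $f_t=f(\cdot-t)$ and
$$H^2(t)=H^2(f_t,f),\qquad \rho(t)=\int(f_t-Lf)_+ ,$$
where $L\ge4$ is a constant of our choice. Thus $\rho(t)$ is the mass that a shift moves to places where the noise rarely goes. Always $\rho(t)\le4H^2(t)$. We use three definitions.

- $F$ has **index** $\alpha\in(0,2)$ if $H^2(t)\asymp|t|^\alpha$ for $|t|\le1$.
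- $F$ is **edge-free** if $\rho(t)=o(t^2)$ as $t\to0$. We then set $\beta=2$.
- $F$ has an **edge of order** $\beta\in(0,2)$ if $\rho(t)=O(|t|^\beta)$ and, after a translation and possibly a reflection, $F(t)\sim c_0t^\beta$ as $t\downarrow0$, with $c_0>0$.

In the last case we apply that translation and reflection to the data. The noise is then positive, and we call a negative reading a **hit**. The critical exponent will be

$$\gamma=\frac{(\alpha+\beta-2)_+}{2-\alpha+\beta}.\tag{1}$$

Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $F$ and the object parameters. Subscripts show any further dependence.

## 3. ANALYSIS OF CLASSIFICATION IN IRREGULAR NOISE

The three scenarios share one lower bound and one classifier design, which we give first.

**Lemma 1.** *Suppose $H^2(t)\lesssim|t|^\alpha$ and $\rho(t)\lesssim|t|^\beta$, where $0<\alpha\le\beta\le2$ and $\alpha+\beta>2$. Let $n=o(p^\gamma)$. Then learning fails if $m_0=-m_1$. If $\beta=2$ and $F$ is edge-free, it fails for all $m_0,m_1$.*

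*Proof:* Let $\theta=Kp^{-1/(2-\alpha+\beta)}$, where $K\to\infty$ so slowly that $\Lambda:=n\theta^{\alpha+\beta-2}\to0$. Put $\varepsilon=1/(p\theta^2)$. Then
$$\theta\to0,\qquad n\theta^\alpha\le\Lambda,\qquad \varepsilon\theta^\alpha\le\theta^\beta/K^2,\qquad\varepsilon\to0.\tag{2}$$

Draw the $h_k$ independently, equal to $\pm\theta$ with probability $\varepsilon/2$ each and to $0$ otherwise. Then $\|\mathbf h\|=1+O_P(\theta)$. Normalizing $\mathbf h$ amounts to rescaling the $2n+1$ Gaussian objects, which costs $O_P(n\theta^2)=o_P(1)$ in $H^2$. So it suffices to show that the Bayes error under this prior tends to $1/2$. We reveal the training objects $x_1,\dots,x_{2n}$, and may assume $\sum_j(1+x_j^2)\lesssim n$.

*The posterior.* Let $g_t=\min(f_t,Lf)$. Then
$$\int(f_t-g_t)=\rho(t),\qquad \int(g_t-f)^2/f\le(1+\sqrt L)^2H^2(t).$$
The training readings of one sensor have density $P_0=\bigotimes_jf$ or $P_\pm=\bigotimes_jf_{\pm\theta x_j}$. Put $G_\pm=\bigotimes_jg_{\pm\theta x_j}\le P_\pm$. Since $\int g_t^2/f\le1+C|t|^\alpha$,
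$$\int(P_\pm-G_\pm)\lesssim n\theta^\beta,\qquad
\int\frac{(G_\pm-P_0)^2}{P_0}\le e^{Cn\theta^\alpha}-1+Cn\theta^\beta\lesssim n\theta^\alpha .$$

The marginal density is $M=(1-\varepsilon)P_0+\varepsilon(P_++P_-)/2$. The posterior probabilities of $h_k=\pm\theta$ are
$$\pi_\pm=\frac{\varepsilon P_0}{2M}+\frac{\varepsilon(G_\pm-P_0)}{2M}+\frac{\varepsilon(P_\pm-G_\pm)}{2M}.$$
The first term is at most $\varepsilon$ and is the same for both signs. The second has mean square $\lesssim\varepsilon^2n\theta^\alpha\le\varepsilon n\theta^\beta$. The third lies in $[0,1]$ and has mean $\lesssim\varepsilon n\theta^\beta$. With $\pi=\pi_++\pi_-$ and $b=\pi_+-\pi_-$, we obtain
$$\mathbb E\pi=\varepsilon,\quad \mathbb E\pi^2\lesssim\varepsilon^2+\varepsilon n\theta^\beta,\quad \mathbb Eb^2\lesssim\varepsilon n\theta^\beta,\quad \mathbb E\frac{b^2}\pi=\frac\varepsilon2\Delta(P_+,P_-)\lesssim\varepsilon n\theta^\alpha.\tag{3}$$

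*The test sample.* Fix $x$ and put $t=\theta x$. Given the training data and $X=x$, the test readings are independent. Each has density $q_x=(1-\pi)f+\pi_+f_t+\pi_-f_{-t}$, with its own $\pi_\pm$. Note that $q_x-q_{-x}=b(f_t-f_{-t})$.

If $\pi>1/2$, then $\Delta(q_x,q_{-x})\le4b^2H^2(2t)$. Otherwise $q_x+q_{-x}\ge f+\pi(f_t+f_{-t})$. In that case split $f_t-f_{-t}$ into $g_t-g_{-t}$ and a remainder. Use the denominator $f$ for the first part and $\pi(f_t+f_{-t})$ for the second. In both cases,
$$\Delta(q_x,q_{-x})\le C_x\big(b^2\theta^\alpha+(b^2/\pi)\theta^\beta\big).$$
By (3), the expected sum over sensors is at most $C_xp\varepsilon n\theta^{\alpha+\beta}=C_x\Lambda\to0$. So the laws of all the data under $X=x$ and $X=-x$ merge in total variation. If $m_0=-m_1$, dominated convergence in $x$ shows that the two class laws merge.

If $F$ is edge-free, the same splitting gives $\Delta(q_x,f)\le C_x\pi^2\theta^\alpha+\pi\,o(\theta^2)$. By (2) and (3), the expected sum is at most $C_x(K^{-2}+\Lambda)+o(1)\to0$. Hence, under either class, the data merge with data whose test sample is pure noise. ■

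**The classifier.** Split the training data into four equal batches. Constant factors in $n$ do not matter, so from now on each batch has $n$ samples per class. Let $J=\lfloor\sqrt n\rfloor$. For a function $\chi$ and a given batch, write
$$\bar\chi[k]=\frac1n\sum_{j=1}^n\big(\chi(Y_{1jk})-\chi(Y_{0jk})\big).$$

1. Batch 1 selects a set $S$ of $\min(J,p)$ sensors. In Scenarios 1 and 2 these have the largest $|\overline{\arctan}[k]|$. In Scenario 3 they have the most hits.
2. Batches 2 and 3 produce real-valued scores $T_0,\dots,T_J$, specified in each scenario. Each score is computed twice, once from all sensors and once from those outside $S$.
3. Batch 4 selects the halfspace of least empirical error in the features formed by these scores and the readings in $S$.

Call a sequence of sensing vectors, of dimension at most $p$, **diffuse** if $\|\mathbf h\|\le1$, $\liminf\|\mathbf h\|>0$ and $\|\mathbf h\|_\infty\to0$. The scores **track the object** if, for every $\eta>0$, every subsequence of a diffuse sequence has a further subsequence on which
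$$\mathbb P\big(|aT_K(\mathbf Y)+b-X|>\eta\big)\le\eta\tag{4}$$
for some fixed $K$. The scalars $a,b$ may depend on the model and the training data.

**Lemma 2.** *Suppose the scores track the object. If $S$ is selected by $\arctan$, suppose also that $n/\log p\to\infty$. Then the classifier succeeds. Moreover, its error tends to $P_{\rm obj}$ whenever $\|\mathbf h\|_\infty\to0$.*

*Proof:* Let $\mathbf h'$ be the part of $\mathbf h$ outside $S$. We first show that $\|\mathbf h'\|_\infty\to0$ in probability, uniformly in $\mathbf h$. Fix $\tau>0$.

For $\arctan$, we have $|\mathbb E\,\overline{\arctan}[k]|\asymp|h_k|$, because $X_1$ is distributed as $X_0+d$. By Hoeffding's inequality, all $p$ statistics are uniformly within $o_P(1)$ of their means. So, with probability tending to one, a sensor with $|h_k|>\tau$ is outranked only by sensors with $|h_l|\ge c\tau$. There are $O(\tau^{-2})<J$ of these.

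For hits, each reading is a hit with probability $\mathbb EF(-h_kX_i)\asymp|h_k|^\beta$. With probability tending to one, every sensor with $|h_k|>\tau$ has $N_k\ge c_\tau n$ hits. Markov's inequality for $\binom{N_k}{\ell}$, with a fixed integer $\ell\ge2/\beta$, gives $\mathbb P(N_k\ge c_\tau n)\le C_\tau h_k^2$. So only $O_P(1)$ sensors have that many hits, and all of them enter $S$.

By the Vapnik–Chervonenkis inequality [11, Ch. 12], the last step has expected error within $O(\sqrt{J\log n/n})$ of the best halfspace. It remains to exhibit a good halfspace.

By (4), the best threshold test on a score has expected error tending to $P_{\rm obj}$ along every diffuse sequence. This proves the last assertion. After conditioning on batch 1, it also handles the case $\|\mathbf h'\|>\eta$, uniformly in $\mathbf h$, for each fixed $\eta$.

If $\|\mathbf h'\|\le\eta$, then $\mathbf h^T\mathbf Y-\mathbf h_S^T\mathbf Y_S$ is a constant plus a variable of mean square $O(\eta^2)$. The density of $\mathbf h^T\mathbf Y$ is bounded, since $\sigma_x>0$. So a threshold test on $\mathbf h_S^T\mathbf Y_S$ has error at most $P_{\rm proj}(\mathbf h)+O(\sqrt\eta)$. Let $\eta\to0$. ■

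Most of our scores are the sample-mean projection of [1], applied to transformed readings. Given functions $\chi_k$, possibly chosen from batch 2, we use batch 3 to form
$$T(\mathbf y)=\sum_k\bar\chi_k[k]\,\chi_k(y_k).\tag{5}$$

**Lemma 3.** *Let $\|\mathbf h\|\le1$. Suppose that for all $k$ and $x$,*
$$|\mathbb E\chi_k(Z+h_kx)-h_kx|\le e_k(1+x^2),\qquad \operatorname{var}\chi_k(Z+h_kx)\le v_k(1+x^2).$$
*Put $V=\sum_k\big[v_k^2/n+(h_k^2+e_k^2)v_k\big]$. With probability at least $1-\eta$,*
$$\big|T(\mathbf Y)-d\|\mathbf h\|^2X\big|\le C_\eta\big(n^{-1/2}+\|\mathbf e\|+\|\mathbf e\|^2+\sqrt V\big).$$

*Proof:* Condition on the objects. Let $W=1+X^2+n^{-1}\sum_{i,j}(1+X_{ij}^2)=O_P(1)$. Let $\hat d=d+O_P(n^{-1/2})$ be the difference of the two object sample means. All factors in (5) are now independent.

The factor $\bar\chi_k[k]$ has mean $h_k\hat d+O(We_k)$ and variance at most $Wv_k/n$. The factor $\chi_k(Y_k)$ has mean $h_kX+O(We_k)$ and variance at most $Wv_k$. Hence $T$ has mean $\hat d\|\mathbf h\|^2X+O(W^2(\|\mathbf e\|+\|\mathbf e\|^2))$ and variance $O(W^3V)$. Apply Chebyshev's inequality. ■

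### *Scenario 1: Arbitrary noise*

Here we assume only finite variance. The Fisher information $I(F)$ is the supremum of $(\mathbb E\chi'(Z))^2/\mathbb E\chi(Z)^2$ over $\chi\in C_c^1$ with nonzero denominator. It is finite exactly when $F$ has an absolutely continuous density with $\int f'^2/f<\infty$, and it then equals that integral [12, Sec. 4.4]. When $n/p\to\infty$ the sample mean estimates $d\mathbf h$ consistently, so the question is whether $o(p)$ samples can suffice.

**Theorem 1.**

*a) If $I(F)<\infty$, learning fails whenever $n=o(p)$.*

*b) If $I(F)=\infty$, a rule that does not use $F$ succeeds along some sequence $n=o(p)$.*

*Proof:* a) Here $s=\sqrt f$ has a derivative in $L^2$, and $(\sqrt{f_t}-\sqrt f)/t\to-s'$ in $L^2$. Thus $H^2(t)\lesssim t^2$, and with $L=4$,
$$\rho(t)\le4\int_{f_t>4f}(\sqrt{f_t}-\sqrt f)^2\le8t^2\int_{f_t>4f}s'^2+o(t^2).$$
On $\{f=0\}$ we have $s'=0$ almost everywhere. On $\{f>0\}$ the indicator of $f_t>4f$ tends to zero, by continuity. So $F$ is edge-free. Apply Lemma 1 with $\alpha=\beta=2$.

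b) Fix a sequence of $C_c^\infty$ functions that is dense in $C_c^1$ for the $C^1$ norm. Let $T_K$ be (5) with every $\chi_k$ equal to the $K$th function. For any $\tau>0$, some member $\chi$ satisfies $\mathbb E\chi(Z)^2<\tau(\mathbb E\chi'(Z))^2$. An affine change of $\chi$ changes $T_K$ affinely. We may therefore assume $\mathbb E\chi(Z)=0$, $\mathbb E\chi'(Z)=1$ and $\mathbb E\chi(Z)^2\le\tau$.

By Taylor's theorem, Lemma 3 applies with $e_k=C_\chi h_k^2$ and $v_k=2\tau+C_\chi h_k^2$. Along a diffuse sequence, $\|\mathbf e\|\to0$ and $V\le9\tau^2p/n+3\tau+o(1)$. Since $\tau$ is arbitrary, the scores track the object when $n=\lceil p/\ell\rceil$, for each fixed $\ell$. By Lemma 2 the rule succeeds for each $\ell$. It therefore succeeds when $\ell\to\infty$ slowly enough. ■

### *Scenario 2: Singular density, no edge*

In this scenario the noise may have jumps or cusps, but a small shift almost never produces a reading that noise alone could not explain. A single transformation is no longer used for all sensors. Each sensor gets one matched to the size of its gain, taken from the following family.

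**Lemma 4.** *Let $F$ have index $\alpha$. For $0<r\le1$ there are functions $\psi_r$ such that, with $\Psi_r(t)=\mathbb E\psi_r(Z+t)$ and $u=|t|/r$,*
$$|\psi_r|\lesssim r^{1-\alpha},\qquad \mathbb E\psi_r(Z+t)^2\lesssim r^{2-\alpha}(1+u)^\alpha,\qquad|\Psi_r(t)|\lesssim r(1+u)^\alpha,\tag{6}$$
$$|\Psi_r(t)-t|\lesssim ru^q\quad\text{for all }q\in[\max(\alpha,1),2].\tag{7}$$

*Proof:* Let $\zeta=(f_r-f)/(f_r+f)$, with $0/0=0$. Then $|\zeta|\le1$ and
$$\int\zeta f_r=-\int\zeta f=\tfrac12\Delta(f_r,f)\asymp r^\alpha,\qquad\int\zeta^2f\lesssim r^\alpha.$$
Since $f_t\le2f+2(\sqrt{f_t}-\sqrt f)^2$, we get $\int\zeta^2f_t\lesssim(r+|t|)^\alpha$.

Put $M(v)=r^{-\alpha}\int\zeta f_{rv}$. Then $M(1)-M(0)\ge c$, and by Cauchy–Schwarz,
$$|M(v)-M(v')|\lesssim|v-v'|^{\alpha/2}(1+|v|+|v'|)^{\alpha/2}.$$
In particular $|M(v)|\lesssim(1+|v|)^\alpha$.

Let $\xi$ have a smooth density supported near $0$, and put $\tilde M(v)=\mathbb EM(v+\xi)$. If the support is small enough, independently of $r$, then $\tilde M(1)-\tilde M(0)\ge c/2$. So $\tilde M'(v_0)\ge c/2$ for some $v_0\in[0,1]$. Also $|\tilde M''|\le C$ on $[-1,2]$. Define
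$$\psi_r(y)=r\,\frac{r^{-\alpha}\,\mathbb E\zeta(y+rv_0+r\xi)-\tilde M(v_0)}{\tilde M'(v_0)}.$$
Then $\Psi_r(t)=r[\tilde M(v_0+t/r)-\tilde M(v_0)]/\tilde M'(v_0)$. The bounds above and Jensen's inequality give (6). Taylor's theorem gives (7) for $u\le1$, and (6) gives it for $u>1$. For measurability in $r$, use this construction at dyadic values $2^{-j}$ and round other $r$ up. ■

**Theorem 2.** *Let $F$ have index $\alpha\in(0,2)$.*

*a) If $n/p^{\alpha/(4-\alpha)}\to\infty$, there is a rule that succeeds.*

*b) If $F$ is edge-free and $n/p^{\alpha/(4-\alpha)}\to0$, learning fails.*

*Proof:* Part b) is Lemma 1 with $\beta=2$.

For a), let $r_*$ be the largest dyadic number not exceeding $p^{-1/(4-\alpha)}$. Then $\Lambda:=nr_*^\alpha\to\infty$. For $K\ge1$, use batch 2 to find the largest dyadic $r\in[r_*,1]$ with $|\bar\psi_r[k]|>r/K$. Call it $R_k$, and set $R_k=r_*$ if there is none. Let $T_K$ be (5) with $\chi_k=\psi_{R_k}$, and let $T_0=0$.

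Take a diffuse sequence and a large fixed $K$. Put $a_k=Kd|h_k|$, so $\max_k a_k\to0$. For $r\ge a_k/8$, (7) with $q=2$ gives
$$\frac{a_k}{2K}\le|\mathbb E\bar\psi_r[k]|\le\frac{3a_k}{2K}.$$
By (6) and Bernstein's inequality, $\bar\psi_r[k]$ is within $r/(2K)$ of its mean, except with probability $2e^{-c_Knr^\alpha}$. When it is, the threshold $r/K$ is not exceeded if $r\ge4a_k$, and it is exceeded if $a_k/8<r\le a_k/4$. Hence
$$\mathbb P(R_k=r)\le2e^{-c_K\Lambda(r/r_*)^\alpha}\quad\text{for }r>\max(r_*,4a_k),$$
$$\mathbb P(R_k\le a_k/8)\le2e^{-c_K\Lambda(a_k/8r_*)^\alpha}\,\mathbf 1\{a_k\ge8r_*\}.$$

Put $r_k=r_*+|h_k|$ and $u_k=|h_k|/R_k\le|h_k|/r_*$. These two bounds give, for each $q>0$ and uniformly in $k$,
$$\mathbb ER_k^q\le C_{K,q}\,r_k^q,\qquad\mathbb Eu_k^q\le\Big(\frac8{Kd}\Big)^q+o(1).$$

By Lemma 4, Lemma 3 applies with $e_k=C|h_k|u_k$ and $v_k=CR_k^{2-\alpha}(1+u_k)^\alpha$. Thus $\mathbb E\|\mathbf e\|^2\le C/K^2+o(1)$. By Cauchy–Schwarz and $nr_k^\alpha\ge\Lambda$,
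$$\mathbb EV\le C_K\sum_k\Big(\frac{r_k^{4-\alpha}}{\Lambda}+h_k^2r_k^{2-\alpha}\Big)\to0,$$
because $\sum_kr_k^{4-\alpha}\lesssim pr_*^{4-\alpha}+1\le2$ and $\max_kr_k\to0$. Since $K$ can be arbitrarily large, the scores track the object. Apply Lemma 2. ■

Part a) holds for every noise of index $\alpha$. In the other direction, Lemma 1 with $\beta=\alpha$ shows that order $p^{\alpha-1}$ samples are always needed when $\alpha>1$. The next scenario attains that lower limit and the exponents between the two.

### *Scenario 3: Noise with an edge*

A hit can only come from a sensor with nonzero gain. Its depth indicates the size of the gain, and its class label indicates the sign. Scores built on hits therefore collect no noise from inactive sensors.

**Theorem 3.** *Let $F$ have index $\alpha$ and an edge of order $\beta$, and let $\gamma$ be given by (1).*

*a) If $n/p^\gamma\to\infty$, there is a rule that succeeds. In particular, if $\alpha+\beta\le2$, then $n\to\infty$ suffices however fast $p$ grows.*

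*b) If $\alpha+\beta>2$, $n/p^\gamma\to0$ and $m_0=-m_1$, learning fails.*

*Proof:* Since $H^2(t)\ge F(t)$ for $t>0$, we have $\alpha\le\beta$. Part b) is then Lemma 1.

For a), note that (6) and (7) remain true when $\alpha$ is increased within $(0,2)$. If $\alpha+\beta<2$, replace $\alpha$ by $2-\beta$, which leaves $\gamma=0$. So we may assume $\alpha+\beta\ge2$, with $\alpha\le\beta$ if this inequality is strict.

Take a diffuse sequence. Let $N_k$ be the number of hits of sensor $k$ in batch 2, and put
$$\lambda_k=\frac1{1+N_k},\qquad\mu_k=n|h_k|^\beta,\qquad B=\sum_k\frac{\mu_k}{1+\mu_k}|h_k|^\alpha.$$

With probability tending to one, the objects in batch 2 include $cn$ values above $1$ and $cn$ values below $-1$, and satisfy $\sum|X_{ij}|^\beta\lesssim n$. Condition on such objects. The $N_k$ are then independent. Each is a sum of independent Bernoulli variables, with $\mathbb EN_k\asymp\mu_k$, so $\mathbb Ez^{N_k}\le e^{-c\mu_k(1-z)}$ on $[0,1]$. Using Jensen's inequality and $\lambda_k^2\le2\int_0^1(1-z)z^{N_k}dz$, we get
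$$\mathbb E\lambda_k\gtrsim\frac1{1+\mu_k},\quad\mathbb E\lambda_k^2\lesssim\frac1{(1+\mu_k)^2},\quad\mathbb P(N_k=0)\le e^{-c\mu_k},\quad\mathbb P(N_k>0)\lesssim\frac{\mu_k}{1+\mu_k}.\tag{8}$$

Along a subsequence, either $B\to\infty$ or $B$ is bounded. If $\alpha+\beta=2$, only the first case occurs, because then $B\ge\frac12\|\mathbf h\|^2\min(n,\|\mathbf h\|_\infty^{\alpha-2})$.

**Case 1: $B\to\infty$.** For $K\ge1$, define $\kappa(-D,y)=D^{\alpha-1}\psi_{KD}(y)$ when $0<D\le1/K$, and $\kappa=0$ otherwise. From batch 3 form
$$T_K(\mathbf Y)=\sum_k\lambda_kU_k,\qquad U_k=\sum_{j=1}^n\big[\kappa(Y_{0jk},Y_k)-\kappa(Y_{1jk},Y_k)\big].$$
Sensors with $h_k=0$ contribute nothing. Put $\omega_k=\lambda_k\mu_k|h_k|^\alpha$ and $\Omega=\sum_k\omega_k$. By (8), $\mathbb E\Omega\gtrsim B$ and $\operatorname{var}\Omega\lesssim B$. So $\Omega\ge cB$ with probability tending to one.

*Fluctuation due to noise.* By (6),
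$$|\mathbb E\kappa(-D,Z+t)|+\mathbb E\kappa(-D,Z+t)^2\le C_K(D+|t|)^\alpha.\tag{9}$$
An object $x'$ causes a hit with probability $\lesssim|h_kx'|^\beta$, and its depth $D$ is at most $|h_kx'|$. Given batch 3 and all objects, Minkowski's inequality bounds the $L^2$ norm of $U_k$ by
$$C_K|h_k|^{\alpha/2}(1+|X|)\sum_{i,j}(1+|X_{ij}|)\mathbf 1\{Y_{ijk}<0\}.$$
These summands are independent, with first and second moments $O(|h_k|^\beta)$. Hence $\mathbb EU_k^2\le C_K|h_k|^\alpha\mu_k(1+\mu_k)$.

Given batch 2 and all objects, the $U_k$ are independent. By (8), the expected conditional variance of $T_K$ is at most $C_KB$. So $T_K$ is within $o_P(\Omega)$ of its conditional mean.

*Fluctuation due to training objects.* That conditional mean has the form $\sum_{i,j}(-1)^iA(X_{ij},X)$. By (9),
$$|A(x',x)|\le C_K(\Omega/n)(1+|x'|+|x|)^4.$$
Averaging over the independent $X_{ij}$ therefore changes it by $O_P(\Omega/\sqrt n)$.

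*The mean.* Fix a sensor with gain $h\ne0$ and sign $s$. Let $\varphi_i$ be the density of $-sX_i$. Under class $i$, the scaled depth $D/|h|=-sX_i-Z/|h|$ has density $|h|^\beta w_i(u)$ at $u>0$. Integration by parts gives
$$w_i(u)=-\int_0^\infty|h|^{-\beta}F(|h|v)\,\varphi_i'(u+v)\,dv .$$
Thus $w_i(u)\lesssim e^{-u}$, and $w_i(u)\to c_0\beta\int_0^\infty v^{\beta-1}\varphi_i(u+v)\,dv$ as $h\to0$ with $s$ fixed.

Given batch 2 and $X=x$, the mean contribution of this sensor is $\omega_k$ times
$$\int_0^{1/(K|h|)}(w_0-w_1)(u)\,u^{\alpha-1}\,\frac{\Psi_{Ku|h|}(hx)}{|h|}\,du.\tag{10}$$
By (7) with $q=1+\alpha/2$, the last factor is $sx+O((1+x^2)(Ku)^{-\alpha/2})$. By dominated convergence, (10) equals $b_sx+O((1+x^2)(K^{-\alpha/2}+o(1)))$, uniformly in $k$, where
$$b_s=s\,c_0\frac{\Gamma(\alpha)\Gamma(\beta+1)}{\Gamma(\alpha+\beta)}\Big[\mathbb E(-sX_0)_+^{\alpha+\beta-1}-\mathbb E(-sX_1)_+^{\alpha+\beta-1}\Big].$$
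Both $b_{+1}$ and $b_{-1}$ are positive, because $m_1>m_0$. So $\Omega':=\sum_k\omega_kb_{\operatorname{sign}h_k}\asymp\Omega$, and
$$|T_K(\mathbf Y)/\Omega'-X|\le C(1+X^2)K^{-\alpha/2}+o_P(1).$$
This gives (4) for large $K$.

**Case 2: $B$ bounded.** Now $\alpha+\beta>2$ and $\alpha\le\beta$. Put $r=p^{-1/(2-\alpha+\beta)}$, so that $\Lambda:=nr^{\alpha+\beta-2}=n/p^\gamma\to\infty$. Let $T_0$ be (5), restricted to the sensors with $N_k=0$, with $\chi_k=\psi_r$.

By (8), the discarded sensors have expected energy $\mathbb E\sum_{N_k>0}h_k^2\lesssim B\|\mathbf h\|_\infty^{2-\alpha}\to0$. Also
$$\mathbb E\sum_{N_k=0}(\mu_k+\mu_k^2)|h_k|^\alpha\lesssim B=O(1).\tag{11}$$

Use (7) with $q=(\alpha+\beta)/2$, and (6) with $(1+u)^\alpha\lesssim1+u^\beta$. Then Lemma 3 applies with
$$e_k^2=C\mu_k|h_k|^\alpha/\Lambda,\qquad v_k=C(r^{2-\alpha}+\mu_k/\Lambda).$$
Note that $pr^{4-2\alpha}/n=1/\Lambda$, and that $h_k^2$ and $\mu_k/n$ are both at most $|h_k|^\alpha$. Hence (11) gives $\|\mathbf e\|^2=O_P(1/\Lambda)$ and $V=O_P(r^{2-\alpha}+1/\Lambda)$. So $T_0$ satisfies (4).

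The scores therefore track the object, and Lemma 2 completes the proof. When $\alpha+\beta=2$, the score $T_0$ is not needed and may be set to zero. ■

## 4. EXAMPLES

Table 1 evaluates the theorems for several noise laws. A jump has index $1$, an edge where $f(z)$ behaves like $z^{a-1}$ has index $a$, and a cusp $|z|^\nu$ in a positive density has index $1+2\nu$. These values follow by substituting $z=tu$ near the singular point in $H^2(t)$; see [8, Chs. V–VI].

| Noise law | $\alpha$ | $\beta$ | Critical training size |
|---|---|---|---|
| Gaussian, Laplace, logistic | $2$ | $2$ | $p$ |
| Generalized Gaussian of shape $\nu<1/2$ | $1+2\nu$ | $2$ | $p^{(1+2\nu)/(3-2\nu)}$ |
| Mixture of Gaussian and uniform | $1$ | $2$ | $p^{1/3}$ |
| Mixture of Gamma$(3/2)$ and uniform on $[1,2]$ | $1$ | $3/2$ | $p^{1/5}$ |
| Gamma of shape $a<2$ | $a$ | $a$ | $p^{(a-1)_+}$ |
| Uniform, exponential, truncated Gaussian | $1$ | $1$ | independent of $p$ |

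**Table 1.** Order of the training size that replaces knowledge of $\mathbf h$.

The condition on $\rho$ is automatic when $\alpha=\beta$. In the second row, $f\propto e^{-|z|^\nu}$, so $f_t/f\le e$ for $|t|\le1$. In the third row, $f_t/f$ is bounded except where $|z|\gtrsim1/|t|$. In the fourth, it is bounded on $z\ge|t|$.

Uniform noise gives a simple illustration. Let $Z$ be uniform on $[-\frac12,\frac12]$, and let $\chi$ round to the nearest integer. As in dithered quantization [13], $\mathbb E\chi(Z+t)=t$ and $\operatorname{var}\chi(Z+t)\le|t|$. Lemma 3, with $e_k=0$ and $v_k=|h_k|$, gives
$$T(\mathbf Y)=dX+O_P\Big(\sqrt{1/n+\|\mathbf h\|_\infty}\Big)\quad\text{for every }p.$$
So the sample-mean projection, which fails on raw readings when $n=o(p)$, recovers the object from rounded readings for every diffuse $\mathbf h$.

## 5. CONCLUSIONS

An unrestricted sensing vector of fixed norm requires a training size of order $p$ exactly when the noise has finite Fisher information. For the singular laws of Scenarios 2 and 3 the order is $p^\gamma$, with $\gamma$ given by (1). Above that size the learned rule matches projection onto the true sensing vector. For diffuse sensing vectors it also attains the noiseless risk, and so is asymptotically Bayes optimal. Thus the need for structure in $\mathbf h$ found in [1, 3] depends on the regularity of the noise, and it disappears for uniform noise.

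The rules in Theorems 2 and 3 use the noise law, and we have not addressed the computational cost of the final halfspace search. The converse in Theorem 3 uses symmetric classes. This fixes the order for rules that must work for all object parameters, but it leaves open whether particular asymmetric classes are easier. The limiting error at $n\asymp p^\gamma$ is also open.
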